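# The limit law of the FFT sampler for permutation p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Droz's algorithm for permutation tests uses one fast Fourier transform to evaluate a statistic at all $n$ cyclic shifts of a random pairing of the data. These $n$ samples are strongly dependent, and only the variance of their average has been analysed.

We determine the limit law of this average, with convergence of all moments, for every bounded function on the symmetric group. Given one parity bit, the error is asymptotically Gaussian when $n$ is odd. When $n$ is even, it is a Gaussian plus an asymptotically independent bilinear form in random signs. Parity effects are negligible for the Pearson, Spearman, Mann–Whitney and Kruskal–Wallis tests, and their limiting variance is at most that of independent sampling. The proof combines a diagram expansion with Gowers norms on affine groups embedded in the symmetric group.

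## 1 Introduction

A p-value estimated from independent random permutations comes with an error bar, because the number of exceedances is binomial. Droz [Dr] showed how to obtain $n$ samples for little more than the price of one, but the binomial law is then lost. Any two consecutive permutations in one of his batches determine all the others. His analysis bounds pairwise covariances, which gives Chebyshev's inequality.

We ask what the distribution of the error is, and we answer for arbitrary statistics. For Pearson's test with p-value $p$, a single batch has an approximately normal error of variance $v/n$, where $v\le p(1-p)$ is explicit. No assumption on the data is needed, and the test statistic itself may be far from normal.

Section 2 states the limit theorem and derives it from a bound on higher correlations, which is the subject of Section 3. Section 4 handles the representations of small dimension, and Sections 5, 6 and 7 show that the others can be discarded. Section 8 returns to statistical tests.

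### 1.1 The sampler

Let $\mathbb S_n$ act on $\mathbb Z_n$, and let $\lambda(u)=u+1$. For independent uniform $\sigma,\tau\in\mathbb S_n$ and $f:\mathbb S_n\to[-1,1]$, a *batch* and its average are
$$\pi_a=\sigma\lambda^a\tau\quad(a\in\mathbb Z_n),\qquad x=\frac1n\sum_a f(\pi_a).$$
If $f$ is the indicator of $\{\pi:\pi U\cdot V\ge t\}$, then $x$ is the result of one iteration of Droz's algorithm, and it costs $O(n\log n)$ operations.

A batch forms a Latin square. The closest limit theorem we know concerns Latin hypercube sampling: Stein [St] showed that the additive part of the integrand drops out of the variance, and Owen [Ow] proved asymptotic normality. There the dimension is fixed and each coordinate is shuffled independently. Here two shuffles serve $n$ coordinates.

A batch is also a progression in a non-abelian group. Tao [Ta], Peluse [P1], and Bhangale, Harsha and Roy [BHR] proved mixing for three-term progressions. Tao also used the Borel subgroup to obtain a partial result for four terms in $SL_2$, and we borrow the idea of passing to a solvable subgroup. However, a mixing estimate that saves a small power of $n$ would not suffice here, even for progressions of every length. The $k$-th moment requires precision $o(n^{-k/2})$.

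## 2 Main result

Throughout, $n$ is large in terms of all fixed parameters. Irreducible representations of $\mathbb S_n$ are indexed by partitions $\rho$, with dimension $d_\rho$, character $\chi_\rho$ and transpose $\rho'$. The *degree* of $\rho$ is $n-\rho_1$, and its *level* is $n-\max(\rho_1,\rho_1')$.

For a function $g$, let $g_\rho$ be its isotypic component. Let $g^{=d}$ be the sum of its components of degree $d$, and $g_{\le D}$ the sum of those of level at most $D$. Multiplication by $\operatorname{sgn}$ transposes partitions, so it preserves levels. We write $\|g\|^2=\mathbb E g^2$.

Let $\mathbb E_\varepsilon$ denote expectation given $\operatorname{sgn}(\sigma\tau)=\varepsilon$. Under this conditioning, each $\pi_a$ is uniform among the permutations of one sign. Put
$$f^\circ=f-f_{\le1},\qquad f^\dagger=f_{(2,1^{n-2})}.$$
Thus $f^\circ$ is the residual of $f$ after regression on the functions $1_{\pi(i)=j}$ and $\operatorname{sgn}(\pi)1_{\pi(i)=j}$. Define
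$$S=\frac1{\sqrt n}\sum_a f^\circ(\pi_a),\qquad Y=\frac1{\sqrt n}\sum_a f^\dagger(\pi_a),\qquad v_\varepsilon=\frac1n\sum_a\mathbb E_\varepsilon f^\circ(\pi_a)^2.$$
Let $\gamma_k$ be the $k$-th moment of the standard normal law.

**Theorem 2.1.** *For every $f:\mathbb S_n\to[-1,1]$,*
$$\sqrt n\,(x-\mathbb E_\varepsilon x)=S+Y,$$
*and $Y=0$ if $n$ is odd. For all integers $k,l\ge0$, we have $\mathbb E_\varepsilon Y^l=O(1)$ and*
$$\mathbb E_\varepsilon[S^kY^l]=\gamma_k\,v_\varepsilon^{k/2}\,\mathbb E_\varepsilon[Y^l]+O(n^{-c}).$$
*The exponent $c>0$ and the implied constants depend only on $k$ and $l$.*

Call a family of functions $g$ *tame* if $\|g\|_\infty\le n^{O(1)}$ and, for each fixed $D$, the conditional mean of $g(\pi)^2$ given any $D$ values of $\pi$ is uniformly bounded. This is a form of the globalness condition of [FKLM].

*Proof.* For each pair $(i,j)$, exactly one $a$ has $\pi_a(i)=j$. Hence $f^{=1}$, a mean-zero function of the form $\sum_i\varphi(i,\pi(i))$, sums to zero over a batch. If $n$ is odd, all the $\pi_a$ have the same sign, so $f^\dagger$ also sums to zero. The batch average of $f_{\le0}$ is $\mathbb E_\varepsilon x$. This proves the decomposition.

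Expand $S^kY^l$, and group its $k+l$ factors into blocks that have the same shift $a$. A block $b$ carries a product $g_b$ of copies of $f^\circ$ and $f^\dagger$, which is tame by Lemma 4.2. Split $g_b$ into its level-zero part and the remainder. Call the block *frozen* when we choose the former and *active* when we choose the latter.

Given $\varepsilon$, a frozen block contributes the constant $\mathbb E_\varepsilon g_b(\pi_a)=O(1)$. This constant vanishes for a singleton. It also vanishes for $g_b=f^\circ f^\dagger$, because $f^\circ$ is orthogonal to $(1\pm\operatorname{sgn})f^\dagger$.

Fix a *type*, that is, a partition into blocks together with a choice of frozen blocks. By Theorem 3.1, the absolute values of the terms of this type sum to $O(n^e)$, where
$$e=\sum_{b\text{ frozen}}\Big(1-\frac{|b|}2\Big)+\sum_{b\text{ active}}\frac{1-|b|}2.$$
Since frozen singletons do not contribute, $e\le0$, and all moments are bounded.

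By the second assertion of Theorem 3.1, a type contributes $O(n^{-c})$ unless its frozen blocks are pairs and its active blocks are single copies of $f^\dagger$. In the surviving types, the $k$ copies of $f^\circ$ are therefore paired among themselves, in one of $\gamma_k$ ways. For fixed shifts of the other blocks, summing over the shifts of these pairs gives a factor $v_\varepsilon^{k/2}+O(1/n)$. What remains is the sum of the surviving types for $k=0$, which is $\mathbb E_\varepsilon Y^l+O(n^{-c})$. ∎

## 3 The higher correlation bound

We write $\sum^*$ for a sum over distinct $a_1,\dots,a_s\in\mathbb Z_n$.

**Theorem 3.1.** *Let $g_1,\dots,g_s$ be tame functions with no component of level zero. Then*
$$\sum\nolimits^*\Big|\mathbb E_\varepsilon\prod_{j=1}^s g_j(\pi_{a_j})\Big|=O(n^{s/2}).$$
*If one of them also has no component of level one, the sum is $O(n^{s/2-1/(6s)})$.*

### 3.1 The idea of the proof

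A function of bounded degree is a sum over bounded sets of pairs $(i,\pi(i))$. Correlations of such functions expand into finite graphs, which we estimate one vertex at a time.

The difficulty is to discard the high levels with an error smaller than any prescribed power of $n$. For two functions, character bounds do this, as in [Dr]. For more functions, we use Cauchy–Schwarz to reach a Gowers norm on an abelian subgroup of odd order. We then enlarge that subgroup to a product of affine groups in characteristic two. Approximate polynomials from a group of odd order to a group of exponent two take some value very often. This fact reduces the Gowers norm to a correlation of two points, to which character bounds apply.

*Proof.* Let $\varepsilon_1$ be the sign of $\pi_{a_1}$ under the conditioning. Conditioning amounts to replacing $g_1$ by $(1+\varepsilon_1\operatorname{sgn})g_1$, and this operation commutes with truncation by level. By Theorem 5.1, we may therefore replace each $g_j$ by $(g_j)_{\le D_j}$, with $D_j=O(1)$, at a cost of $O(n^{-s})$ per term.

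We have
$$g_{\le D}=\sum_{d\le D}\big(g^{=d}+\operatorname{sgn}\cdot(\operatorname{sgn}\cdot g)^{=d}\big),$$
and the signs of the $\pi_a$ are determined by $\varepsilon$. So it suffices to bound $\sum^*|\mathbb E_\varepsilon\prod_j h_j^{=d_j}(\pi_{a_j})|$ for $h_j\in\{g_j,\operatorname{sgn}\cdot g_j\}$ and $1\le d_j\le D_j$. Under the additional hypothesis, some $d_j$ is at least $2$.

This product is a linear combination of functions of boundedly many values of $\sigma$ and $\tau^{-1}$. Each of those is independent of $\operatorname{sgn}(\sigma\tau)$, so we may drop the conditioning. Theorem 4.3 now applies. ∎

## 4 Kernels and diagrams

We use two standard facts. A representation of fixed degree $e$ has dimension $\Theta(n^e)$. The sum of all transpositions acts on $\rho$ as the sum of the contents of its boxes [DS], which for fixed degree $e$ is $\binom n2-en+O(1)$. We write $(n)_d=n(n-1)\cdots(n-d+1)$.

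Let $M_d$ be the space of functions on $d$-tuples of distinct points, extended by zero to all $d$-tuples. Such a function is *harmonic* if its sum over any one coordinate is zero.

**Lemma 4.1.** *Let $g$ be tame and let $d\ge1$ be fixed. Then*
$$g^{=d}(\pi)=\sum_{\mathbf i}\varphi(\mathbf i,\pi(\mathbf i))$$
*for a kernel $\varphi(\mathbf i,\mathbf j)$ that is harmonic in both tuples and has the following property. If $d-e$ of the pairs $(i_r,j_r)$ are fixed arbitrarily, the mean of $\varphi^2$ over the other $e$ pairs is $O(n^{-e})$.*

*Proof.* **The harmonic projection.** Let $J_r$ average the $r$-th coordinate over its $n-d+1$ admissible values. This is an orthogonal projection of $M_d$, and the harmonic functions form the kernel of $J=\sum_rJ_r$.

By Young's rule, $M_d$ contains exactly the representations of degree at most $d$. The image of $J_r$ is isomorphic to $M_{d-1}$, so $J$ vanishes in degree $d$. Summing over the transpositions $\theta\in\mathbb S_n$ gives
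$$\sum_\theta(1-\theta)=(n-d+1)(d-J)+\sum_{r<r'}(1-\mathrm{swap}_{r,r'}),$$
where $\mathrm{swap}_{r,r'}$ exchanges two coordinates. Hence $J=d-e+O(1/n)$ in degree $e<d$. The harmonic space is thus exactly the degree-$d$ part of $M_d$.

The operator $J$ lies in the commutant of $\mathbb S_n$, which has bounded dimension, so it has $O(1)$ distinct eigenvalues. The nonzero ones are at least $1/2$. Therefore the harmonic projection $\Pi$ is a polynomial in $J$ with bounded degree and bounded coefficients.

The function $g^{=d}$ is a sum of matrix coefficients of the harmonic space, so a harmonic kernel $\varphi$ exists. We take it to be invariant under simultaneous reordering of $\mathbf i$ and $\mathbf j$.

**Conditional means.** Put $K_g(\mathbf i,\mathbf j)=\mathbb E[g\mid\pi(\mathbf i)=\mathbf j]$. This is $(n)_d$ times the Fourier transform of $g$ in $M_d$. Hence $K_{g^{=d}}=\Pi K_g$, with $\Pi$ acting on $\mathbf i$.

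Fix a set $R$ of $e$ indices. Let $\|K\|_R$ be the unnormalised $\ell^2$ norm in the pairs indexed by $R$, maximised over the other pairs. Let $\Pi_R$ project onto $\bigcap_{r\in R}\ker J_r$.

Fixing the pairs outside $R$ restricts $g$ to a copy of $\mathbb S_{n-d+e}$, on which its $L^2$ norm is bounded. There $\Pi_R$ selects representations of dimension $\Theta(n^e)$ and bounded multiplicity. Plancherel's formula gives
$$\|\Pi_RK_g\|_R^2=O(n^{2e}\cdot n^{-e}).$$
Each $J_r$ is bounded for $\|\cdot\|_R$: for $r\in R$ it is a contraction, and for $r\notin R$ we use the triangle inequality. Since $\Pi=\Pi\,\Pi_R$, we get $\|\Pi K_g\|_R=O(n^{e/2})$.

**Recovering the kernel.** We also have
$$K_{g^{=d}}(\mathbf i,\mathbf j)=\sum_{\mathbf i'}\mathbb E[\varphi(\mathbf i',\pi(\mathbf i'))\mid\pi(\mathbf i)=\mathbf j].$$
The reorderings $\mathbf i'$ of $\mathbf i$ contribute $d!\,\varphi(\mathbf i,\mathbf j)$.

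Now suppose that exactly $l\ge1$ specified coordinates of $\mathbf i'$ lie outside $\mathbf i$, and fix the others. The contribution is $1/(n-d)_l$ times a sum of $\varphi$ over $l$ entries outside $\mathbf i$ and $l$ entries outside $\mathbf j$. By harmonicity, this equals the corresponding sum over entries inside $\mathbf i$ and $\mathbf j$. That sum has $O(1)$ nonzero terms, each of the form $\varphi(\mathbf i,\mathbf j\circ\alpha)$ with $\alpha\in\mathbb S_d$ moving at most $l$ indices.

Such a reordering puts at most $l$ summation variables into positions outside $R$, so it multiplies $\|\cdot\|_R$ by at most $n^{l/2}$. Therefore
$$\|\Pi K_g-d!\,\varphi\|_R=O(n^{-1/2})\|\varphi\|_R.$$
It follows that $\|\varphi\|_R=O(n^{e/2})$, which is the claim. ∎

**Lemma 4.2.** *Products of boundedly many copies of $f^\circ$ and $f^\dagger$ are tame.*

*Proof.* By Lemma 4.1, both $f^{=1}$ and $(\operatorname{sgn}\cdot f)^{=1}$ have the form $Z=\sum_i\varphi(i,\pi(i))$, with $\mathbb EZ=0$, $\max|\varphi|=O(1)$ and $\sum\varphi^2=O(n)$. Bernstein's inequality for permuted sums [BDR, Theorem 4.3] gives, with absolute constants,
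$$\mathbb P(|Z|\ge t)\le C\exp\Big(\frac{-ct^2}{n^{-1}\sum\varphi^2+t\max|\varphi|}\Big).$$
So all moments of $Z$ are bounded. Conditioning on $D$ values of $\pi$ can be realised by applying at most $D$ transpositions to a uniform permutation, and each changes $Z$ by $O(1)$. Hence all conditional moments of $f^\circ$ and $f^\dagger$ are bounded. Their sup norms are $O(n)$. ∎

**Theorem 4.3.** *For tame $g_1,\dots,g_s$ and fixed $d_j\ge1$,*
$$\sum\nolimits^*\Big|\mathbb E\prod_j g_j^{=d_j}(\pi_{a_j})\Big|=O(n^{s/2}).$$
*If some $d_j\ge2$, the sum is $O(n^{s/2-1/(6s)})$.*

*Proof.* **The expansion.** With the kernels of Lemma 4.1,
$$g_j^{=d_j}(\pi_{a_j})=\sum_{\mathbf u}\varphi_j\big(\tau^{-1}\mathbf u,\ \sigma(\mathbf u+a_j)\big).$$
Regard each entry $u$ of $\mathbf u$ as an edge of colour $j$, with its left end at position $u$ and its right end at position $u+a_j$. A term of the product determines a partition $\mathcal P$ of all the ends, by side and position. On each side, the classes of $\mathcal P$ receive uniformly random distinct labels from $\tau^{-1}$ or $\sigma$.

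Inclusion–exclusion removes the requirement that labels be distinct. It bounds our sum by a constant times
$$\sum_{\mathcal P}\ \sum_{\mathcal Q\ge\mathcal P}N(\mathcal P)\,n^{|\mathcal Q|-|\mathcal P|}\,|t(\mathcal Q)|.\tag{1}$$
Here $\mathcal Q$ runs over the coarsenings of $\mathcal P$ that respect sides, and $t(\mathcal Q)$ is the mean of $\prod_j\varphi_j$ when the classes of $\mathcal Q$ receive independent uniform labels. The number $N(\mathcal P)$ counts the choices of positions and distinct shifts that produce $\mathcal P$. The positions determine the shifts.

There are $O(1)$ terms in (1). Fix one, and view the classes of $\mathcal Q$ as the vertices of a coloured multigraph. If a vertex meets two edges of one colour, a kernel vanishes identically. If a vertex meets only one edge, then $t(\mathcal Q)=0$ by harmonicity. We exclude both cases, so $2\le\deg v\le s$ at every vertex.

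Order the vertices by non-increasing degree, and direct each edge towards its later endpoint.

**Averaging over labels.** We claim that
$$|t(\mathcal Q)|=O\big(n^{-\sum_v\operatorname{out}(v)/\deg v}\big).\tag{2}$$
Average over the labels from the last vertex to the first. At $v$, apply Hölder's inequality with exponent $\deg v$ to the kernels that contain $v$, as in [Fi]. This bounds $|t(\mathcal Q)|$ by a product of iterated norms of the $\varphi_j$, with exponent $\deg v$ in the variable $v$ and the later variables innermost.

For $0<\theta<1$, consider instead the iterated norm with exponent $\infty$ where $\deg v\ge2/\theta$ and exponent $2$ elsewhere. The suprema are outermost, so Lemma 4.1 bounds this norm of $\varphi_j$ by $O(n^{-e_j(\theta)/2})$. Here $e_j(\theta)$ counts the edges of colour $j$ whose earlier endpoint has degree less than $2/\theta$.

The reciprocal exponent at $v$ has mean $1/\deg v$ over $\theta$. By Hölder's inequality, iterated norms are log-convex in the reciprocal exponents. Averaging over $\theta$ gives (2).

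**Counting positions.** Call an edge entering $v$ *old* if an edge of the same colour enters an earlier vertex, and *new* otherwise. There are exactly $s$ new edges. Let $\operatorname{new}(v)$ count those entering $v$. Let $b_v$ count the classes of $\mathcal P$ inside $v$ that are entered by an old edge.

Choose the positions vertex by vertex. A class entered by an old edge has its position forced, because the other end of that edge and the shift of its colour are already known. Thus
$$N(\mathcal P)\le n^{|\mathcal P|-\sum_vb_v}.\tag{3}$$
By (2) and (3), our term of (1) is $O(n^{s/2+\sum_vw_v})$, where
$$w_v=\frac{\operatorname{in}(v)}{\deg v}-b_v-\frac{\operatorname{new}(v)}2.$$

If no old edge enters $v$, then $w_v=\operatorname{in}(v)(1/\deg v-1/2)$. Otherwise,
$$w_v=-\frac{\operatorname{out}(v)}{\deg v}-(b_v-1)-\frac{\operatorname{new}(v)}2.$$
In both cases $w_v$ is either zero or at most $-1/(6s)$. This proves the first assertion.

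**The case of equality.** Suppose that some $d_j\ge2$ and that every $w_v$ is zero. An old edge exists. Let $v$ be the first vertex entered by one, and assume by symmetry that $v$ is on the right. Since $w_v=0$, all edges at $v$ are old and enter the same class of $\mathcal P$.

Take two of them, with left classes $u$ and $u'$. Let $(z,y)$ and $(z',y')$ be the left and right classes of the new edges of their colours. The positions of these earlier classes satisfy
$$u+y-z=u'+y'-z'\pmod n.$$
If $y\ne y'$, the variable $y$ has coefficient $1$ in this equation. If $y=y'$, then $z\ne z'$ because the shifts are distinct, and $z\ne u$ because edges of one colour are disjoint. In that case $z$ has coefficient $-1$ or $-2$.

All positions before $v$ were counted freely in (3). The equation therefore improves (3) by a factor $2/n$, which proves the second assertion. ∎

## 5 Discarding the high levels

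**Theorem 5.1.** *Given $s$ and $K$, there are $D_1,\dots,D_s$ such that, for all distinct $a_j$ and all $g_j$ with $\|g_j\|_\infty\le n^K$,*
$$\mathbb E\prod_j g_j(\pi_{a_j})=\mathbb E\prod_j(g_j)_{\le D_j}(\pi_{a_j})+O(n^{-K}).$$

*Proof.* The case $s=1$ is trivial. For $s\ge2$ we use Theorem 6.1. That theorem needs bounded functions, so we first build a bounded substitute for the projection onto high levels.

Let $T$ be the Markov operator that applies $2n$ independent uniform transpositions, and let $\theta_\rho$ be its eigenvalue on $\rho$. The content sum of $\rho$ lies between $-n(\rho'_1-1)/2$ and $n(\rho_1-1)/2$. Hence $0\le\theta_\rho\le e^{-2\ell}$ at level $\ell$. For fixed $\ell$, the content formula gives $\theta_\rho\to e^{-4\ell}$.

For fixed $D$, put
$$R=\prod_{\rho\text{ of level}\le D}(1-T/\theta_\rho).$$
This self-adjoint operator kills the levels up to $D$ and has norm $O_D(1)$ on $L^\infty$. Its eigenvalues are at least $1/2$ above some level $D'$ that depends only on $D$.

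Suppose first that $|g_j|\le1$ for $j\ge2$, and let
$$F(\pi)=\mathbb E\Big[\prod_{j\ge2}g_j(\pi_{a_j})\,\Big|\,\pi_{a_1}=\pi\Big].$$
Theorem 6.1, applied to $R^2F$, gives
$$\|F-F_{\le D'}\|^2\le4\|RF\|^2=4\,\mathbb E\Big[(R^2F)(\pi_{a_1})\prod_{j\ge2}g_j(\pi_{a_j})\Big]=O(n^{-cD}),$$
with $c$ independent of $D$. By scaling, replacing $g_1$ by $(g_1)_{\le D'}$ costs $O(n^{-cD/2})\prod_j\|g_j\|_\infty$ in general. This is $O(n^{-K})$ when $D$ is large enough.

The truncated function is still polynomially bounded, since $\|g_\rho\|_\infty\le d_\rho\|g\|$. We can therefore treat $g_2,\dots,g_s$ in turn, with larger values of $D$. ∎

## 6 Affine groups inside the symmetric group

For a real function $g$ on a finite abelian group $W$, the Gowers norm is defined by
$$\|g\|_{U^t(W)}^{2^t}=\mathbb E_{z,h_1,\dots,h_t}\prod_{\omega\in\{0,1\}^t}g(z+\omega\cdot h).$$
We use two standard consequences of Cauchy–Schwarz [TV, Chapter 11]. First, if the $2^t$ factors are different functions, the average is at most the product of their $U^t$ norms. Second, if $|G_i|\le1$ and $G_i$ does not depend on $h_i$, then
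$$\Big|\mathbb E_{h\in W^t}\,g(h_1+\dots+h_t)\prod_{i=1}^tG_i(h)\Big|\le\|g\|_{U^t(W)}.\tag{4}$$

We also use two published estimates.

- For fixed $D$ and large $n$, every $\rho$ of level greater than $D$ has $d_\rho\ge n^D$ (see [EFP]).
- For fixed $0<\alpha<1$, every permutation $\pi$ with at most $n^{1-\alpha}$ fixed points satisfies $|\chi_\rho(\pi)|\le d_\rho^{1-\alpha/2+o(1)}$, uniformly in $\pi$ and $\rho$ [LS, Theorem 1.3].

**Theorem 6.1.** *For each $s\ge1$ there is $c>0$ with the following property. If $a_0,\dots,a_s$ are distinct, $|f_j|\le1$, and $(f_0)_{\le D}=0$, then*
$$\mathbb E\prod_{j=0}^sf_j(\pi_{a_j})=O_{s,D}(n^{-cD}).$$

*Proof.* Absorbing $\lambda^{a_0}$ into $\sigma$, we may assume $a_0=0$.

**Towers.** Let $L=\lfloor n^{1/(2s)}\rfloor$. By Dirichlet's theorem, some integer $1\le\nu\le\sqrt n$ puts every $\nu a_i/n$ within $1/L$ of an integer. This gives a surjective homomorphism $\mathbb Z_n\to\mathbb Z_{n'}$, with $n'=n/\gcd(\nu,n)\ge L$, that sends every $a_i$ within $n'/L$ of zero.

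By Bertrand's postulate, choose a prime $M$ such that $q=2^M$ lies in $[L^{1/8},L^{1/4}]$. Put $m=q-1$ and $N=q$. The number $2$ has order $M$ modulo every prime factor of $m$, so all these primes exceed $M>2^s$.

Let $X\subset\mathbb Z_n$ be the preimage of an interval of length $\lfloor n'/(mN)\rfloor$. Then $|X|\ge q^2$. There are disjoint translates $X+t_{r,j}$, indexed by $1\le r\le N$ and $j\in\mathbb Z_m$, which cover all but $O(n/q)$ points. For fixed $r$, we call their union a *tower*. The set
$$X^\circ=\Big\{u:\ u+\sum_{i\in J}a_i\in X\text{ for all }J\subseteq\{1,\dots,s\}\Big\}$$
has $(1-O(1/q))|X|$ elements.

**Reduction to a Gowers norm.** Let $B=\mathbb Z_m^N$. For $b\in B$ and $w:\mathbb Z_n\to\mathbb Z_m$ supported in $X$, define the permutation
$$[w,b]:\ u+t_{r,j}\longmapsto u+t_{r,\,j+w(u)b_r}\qquad(u\in X),$$
fixing all other points. These permutations commute, and $[w,b]$ is additive in each argument. Put $T_iw(u)=w(u-a_i)$. If $w$ and $T_iw$ are both supported in $X$, then
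$$\lambda^{a_i}[w,b]\lambda^{-a_i}=[T_iw,b].\tag{5}$$

Take $w$ supported in $X^\circ$. Set $P=\prod_{i=1}^s(1-T_i)$ and $w_i=\prod_{j\ne i}(1-T_j)w$. For independent uniform $b^1,\dots,b^s\in B$, make the substitutions
$$\sigma\to\sigma\prod_i[-T_iw_i,b^i],\qquad\tau\to\prod_i[w_i,b^i]\,\tau.$$
They preserve the law of $(\sigma,\tau)$. By (5), the new $\pi_{a_i}$ does not depend on $b^i$. The new $\pi_0$ is $\sigma[Pw,\sum_ib^i]\tau$. So (4) gives
$$\Big|\mathbb E\prod_jf_j(\pi_{a_j})\Big|^{2^s}\le\mathbb E_{\sigma,\tau}\big\|b\mapsto f_0(\sigma[Pw,b]\tau)\big\|_{U^s(B)}^{2^s}.\tag{6}$$

**The choice of $w$.** As an element of $\mathbb Z[\mathbb Z_n]$, the operator $P$ is nonzero, because a faithful character of $\mathbb Z_n$ vanishes on none of its factors. The absolute values of its coefficients sum to at most $2^s$.

View each $Pw(u)$ as a linear form in the values of $w$ on $X^\circ$. At least $|X^\circ|$ of these forms are nonzero, and they stay nonzero modulo each prime dividing $m$. Modulo such a prime, assign the variables one at a time. A variable occurs in at most $2^s$ forms, and each form forbids one value of its last variable. We can thus give every nonzero form a nonzero value. By the Chinese remainder theorem, we obtain $w$ such that $Pw(u)$ is a unit for at least $|X^\circ|$ points $u\in X$.

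**Adding translations.** Identify $\mathbb Z_m$ with $\mathbb F_q^*$. Under $b\mapsto[Pw,b]$, the $r$-th factor of $B$ acts only on the $r$-th tower, and it has at least $|X^\circ|$ regular orbits there. Group these orbits into bundles of $q$, leaving fewer than $q$ over.

Let $\mathrm{Aff}$ be the group of maps $(y,z):\zeta\mapsto y\zeta+z$ of $\mathbb F_q$. As an $\mathbb F_q^*$-set, each bundle is isomorphic to $\mathrm{Aff}$ under left multiplication. Extend the action to $\mathrm{Aff}$ in this way on every bundle. On the rest of the tower, let $\mathrm{Aff}$ act through its quotient $\mathbb F_q^*$.

We obtain a homomorphism $\psi:\mathrm{Aff}^N\to\mathbb S_n$ that extends $b\mapsto[Pw,b]$. All but $O(n/q)$ points lie in bundles. The translation $\psi(1,h)$ moves every bundled point of every tower $r$ with $h_r\ne0$.

Put $G(y,z)=f_0(\sigma\psi(y,z)\tau)$. We have $(1,u)(y,0)(1,u')=(y,u+u'y)$, and $\sigma,\tau$ are uniform. So the right side of (6) equals
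$$\mathbb E_{\sigma,\tau}\,\mathbb E_{u,u'\in\mathbb F_q^N}\big\|y\mapsto G(y,u+u'y)\big\|_{U^s(B)}^{2^s}.$$
By Theorem 7.1 and Jensen's inequality, this is $O(\mathcal E^{c_1})$, where
$$\mathcal E=\mathbb E\,G(y,z)G(y,z+h)=\sum_\rho\|(f_0)_\rho\|^2\ \mathbb E_h\frac{\chi_\rho(\psi(1,h))}{d_\rho}.$$
Here the coordinates of $h$ are independent, and each is zero with probability at most $q^{-c_1}$. The constant $0<c_1\le1/2$ depends only on $s$. The character formula holds because the two arguments of $f_0$ are a uniform permutation and its product with an independent uniform conjugate of $\psi(1,h)$.

By Chernoff's inequality, $h$ has at most $2Nq^{-c_1}$ zero coordinates, except with probability $e^{-\sqrt q/3}$. In that event $\psi(1,h)$ has at most $n^{1-\alpha}$ fixed points, for some $\alpha=\alpha(s)>0$. The two estimates quoted above give $\mathcal E\le n^{-\alpha D/3}+e^{-\sqrt q/3}$, and the theorem follows. ∎

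## 7 Averages along lines

In this section $s$ is fixed, and the positive constants $c,C$ depend only on $s$. Let $q\ge4$ be a power of two and let $N\ge0$. Put $A=\mathbb F_q^N$ and $B=(\mathbb F_q^*)^N$, with coordinatewise operations.

For $I\subseteq\{1,\dots,N\}$, let $A_I$ consist of the vectors supported in $I$. For $g:B\times A\to[-1,1]$, put $\Delta_hg(y,z)=g(y,z)g(y,z+h)$ and
$$\mathcal U_t^I(g)=\mathbb E_{y,z}\,\mathbb E_{h_1,\dots,h_t\in A_I}\,\Delta_{h_1}\cdots\Delta_{h_t}g(y,z).$$
Let $\mathcal U_{t,\eta}(g)$ be the mean of $\mathcal U_t^I(g)$ when $I$ omits each index independently with probability $\eta$.

**Theorem 7.1.** *For each $q$ there is $\eta\in[0,1]$ with $\eta\le Cq^{-c}$ such that, for all $N$ and $g$,*
$$\mathbb E_{u,w\in A}\big\|y\mapsto g(y,u+wy)\big\|_{U^s(B)}^{2^s}\le C\,\mathcal U_{1,\eta}(g)^c.$$

For independent uniform $y,b_1,\dots,b_s\in B$, we call the points $y_\omega=y\prod_ib_i^{\omega_i}$, $\omega\in\{0,1\}^s$, a *random cube*.

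**Lemma 7.2.** *Let $\Phi_\omega$ be maps from $B$ to a finite vector space over $\mathbb F_2$, and let $\beta\in\{0,1\}^s$. For independent uniform $y,y'\in B$,*
$$\mathbb P\Big(\sum_\omega\Phi_\omega(y_\omega)=0\Big)\le C\,\mathbb P\big(\Phi_\beta(y)=\Phi_\beta(y')\big)^c.$$

*Proof.* Let $\kappa_t(\Phi)$ be the probability that $\Phi$ sums to zero over a random cube of dimension $t$. Write the probability on the left as an average over the characters $\chi$ of the vector space. It is at most
$$\mathbb E_\chi\|\chi\circ\Phi_\beta\|_{U^s(B)}\le\kappa_s(\Phi_\beta)^{1/2^s}.$$
It suffices to prove $\kappa_1\ge c\kappa_2^C$ for every map $\Phi$. Applying this to the $(t-2)$-fold differences of $\Phi$, with Jensen's inequality, then gives $\kappa_{t-1}\ge c\kappa_t^C$.

Write $B$ additively. The graph of $\Phi$ has $|B|$ elements and $\kappa_2|B|^3$ additive quadruples. By the Balog–Szemerédi–Gowers and Plünnecke–Ruzsa theorems [TV, Chapters 2 and 6], it has a subset $\Gamma$ with
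$$|\Gamma|\ge c\kappa_2^C|B|,\qquad|\Gamma+\Gamma+\Gamma|\le C\kappa_2^{-C}|\Gamma|.$$
Since $|B|$ is odd, the doubles of the elements of $\Gamma$ are $|\Gamma|$ distinct elements of $B\times\{0\}$. Translating them by elements of $\Gamma$ with different second coordinates gives disjoint subsets of $\Gamma+\Gamma+\Gamma$. So $\Phi$ takes at most $C\kappa_2^{-C}$ values on $\Gamma$, and its most frequent value gives $\kappa_1\ge c\kappa_2^C$. ∎

*Proof of Theorem 7.1.* We use Peluse's degree lowering [P2], with an interchange of differences and averages as in Peluse and Prendiville [PP].

For a random cube and uniform $u,w\in A$, put $X_\omega=(y_\omega,u+wy_\omega)$. Each $X_\omega$ is uniform on $B\times A$ and independent of $(b_1,\dots,b_s,w)$. For functions $g_\omega$ bounded by $1$, put
$$\Theta=\mathbb E\prod_\omega g_\omega(X_\omega).$$
Let $e(z)=(-1)^{\sum_i\operatorname{Tr}z_i}$. Call a function *linear* if it has the form $a(y)\,e(\xi(y)z)$, with arbitrary $a:B\to[-1,1]$ and $\xi:B\to A$.

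For $\beta\in R\subseteq\{0,1\}^s$ and $1\le t<2^s$, let $H(R,\beta,t)$ be the following statement.

> For each $q$ there is $\eta\le Cq^{-c}$ such that $|\Theta|\le C\,\mathcal U_{t,\eta}(g_\beta)^c$, for all $N$ and all families in which $g_\omega$ is linear for $\omega\notin R$.

The theorem follows from $H(\{0,1\}^s,\beta,1)$. We always take $c\le1$, so that Jensen's inequality applies.

**Step 1: $H(R,\beta,2^s-1)$ always holds.** Let $I$ be the set of coordinates at which $y_\beta$ differs from every other $y_\omega$. This set depends only on the $b_i$, and it omits indices independently, each with the same probability $\eta\le2^s/(q-1)$.

For uniform $h_\omega\in A_I$, $\omega\ne\beta$, replace $(u,w)$ by $(u-\sum y_\omega h_\omega,\ w+\sum h_\omega)$. Then $X_\omega$ does not depend on $h_\omega$, while the second coordinate of $X_\beta$ moves by $\sum(y_\beta-y_\omega)h_\omega$. Multiplication by $y_\beta-y_\omega$ is bijective on $A_I$. Inequality (4) and Jensen's inequality give the claim.

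**Step 2: $H(\{\beta\},\beta,1)$ holds.** Expand $g_\beta(y,z)=\sum_\xi\hat g(y,\xi)e(\xi z)$. Let $|\xi|$ count the nonzero coordinates of $\xi$, and put $W_d=\mathbb E_y\sum_{|\xi|=d}\hat g(y,\xi)^2$. Then
$$\mathcal U_{1,\eta}(g_\beta)=\sum_d\eta^dW_d.$$

For $\omega\ne\beta$, let $\xi_\omega$ be the frequency of the linear function $g_\omega$, and set $\Phi_\omega(y)=(\xi_\omega(y),\,y\,\xi_\omega(y))$. Averaging over $u$ and $w$ gives
$$|\Theta|\le\mathbb E_y\sum_\xi|\hat g(y,\xi)|\,p_y(\xi),\qquad p_y(\xi)=\mathbb P\Big(\sum_{\omega\ne\beta}\Phi_\omega(y_\omega)=(\xi,y\xi)\,\Big|\,y_\beta=y\Big).$$

Fix $d$. Choose $\xi_\beta(y)$ to maximise $p_y$ subject to $|\xi|=d$, and define $\Phi_\beta$ by the same formula as the other $\Phi_\omega$. The value $\Phi_\beta(y)$ determines $d$ coordinates of $y$. Hence Lemma 7.2 gives
$$\mathbb E_y\max_{|\xi|=d}p_y(\xi)\le C\eta^{2d},\qquad\text{with }\eta=(q-1)^{-c}.$$
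Since $\sum_\xi p_y(\xi)\le1$, the same bound holds for $\mathbb E_y\sum_{|\xi|=d}p_y(\xi)^2$. Two applications of Cauchy–Schwarz yield
$$|\Theta|\le C\sum_d\eta^dW_d^{1/2}\le C\Big(\sum_d\eta^dW_d\Big)^{1/2}.$$

**Step 3: lowering the degree.** Let $\alpha\ne\beta$ belong to $R$, and let $t\ge2$. We show that $H(R,\alpha,t)$ and $H(R\setminus\{\alpha\},\beta,1)$ together imply $H(R,\beta,t-1)$.

Put
$$F(y,z)=\mathbb E\Big[\prod_{\omega\ne\alpha}g_\omega(X_\omega)\,\Big|\,X_\alpha=(y,z)\Big].$$
The quantity $\mathbb EF^2$ is the value of $\Theta$ with $F$ in place of $g_\alpha$. So
$$\Theta^2\le\mathbb EF^2\le C\,\mathcal U_{t,\eta}(F)^c.\tag{7}$$

Fix $I$. Every average $\mathbb E_\theta G_\theta$ of functions on $B\times A$ satisfies
$$\mathcal U_t^I(\mathbb E_\theta G_\theta)\le\mathbb E_{h\in A_I}\,\mathcal U_{t-1}^I(\mathbb E_\theta\Delta_hG_\theta).\tag{8}$$
Indeed, with independent copies $\theta_\nu$ indexed by $\nu\in\{0,1\}^{t-1}$, the left side is
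$$\mathbb E_{y,z}\,\mathbb E_{\mathbf k\in A_I^{t-1}}\Big(\mathbb E_{(\theta_\nu)}\,\mathbb E_{h\in A_I}\prod_\nu G_{\theta_\nu}(y,z+h+\nu\cdot\mathbf k)\Big)^2.$$
Moving $\mathbb E_{(\theta_\nu)}$ outside the square and expanding gives (8).

Our function $F$ is such an average, over $\theta=(b_1,\dots,b_s,w)$. Translating $z$ translates the second coordinate of every $X_\omega$ by the same amount. Applying (8) $t-2$ times therefore gives
$$\mathcal U_t^I(F)\le\mathbb E_{\mathbf h\in A_I^{t-2}}\,\mathcal U_2^I(F^{\mathbf h}),$$
where $F^{\mathbf h}$ is defined like $F$ from the functions $\Delta_{\mathbf h}g_\omega=\Delta_{h_1}\cdots\Delta_{h_{t-2}}g_\omega$.

On each coset $\{y\}\times(z+A_I)$, the fourth power of the $U^2$ norm of $F^{\mathbf h}$ is at most its largest Fourier coefficient in absolute value. So $\mathcal U_2^I(F^{\mathbf h})\le\mathbb E[F^{\mathbf h}L]$ for a function $L$ that equals a character of $A_I$, up to sign, on each such coset.

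The expectation $\mathbb E[F^{\mathbf h}L]$ is the value of $\Theta$ with $L$ at $\alpha$ and $\Delta_{\mathbf h}g_\omega$ elsewhere. Condition on all coordinates outside $I$ of the cube and of $u,w$. We obtain an average of the same kind with $|I|$ in place of $N$, and its functions are linear outside $R\setminus\{\alpha\}$. Hence $H(R\setminus\{\alpha\},\beta,1)$ and Jensen's inequality give
$$\mathcal U_t^I(F)\le C\big(\mathbb E_{I'}\,\mathbb E_{\mathbf h\in A_I^{t-2}}\,\mathcal U_1^{I'}(\Delta_{\mathbf h}g_\beta)\big)^c,$$
where $I'\subseteq I$ omits each index of $I$ independently with probability $\eta'\le Cq^{-c}$.

Restricting one direction $h_i$ from $A_I$ to $A_{I'}$ can only increase the inner average. This is because, in that direction, the average is the squared norm of a conditional expectation. The right side is therefore at most $C(\mathbb E_{I'}\mathcal U_{t-1}^{I'}(g_\beta))^c$.

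Now average over $I$ and use (7). The set $I'$ omits indices independently with probability at most $\eta+\eta'$, which proves $H(R,\beta,t-1)$.

**The induction.** We prove $H(R,\beta,1)$ by induction on $|R|$. Step 2 is the base case. If $|R|\ge2$, start from Step 1, and use Step 3 repeatedly to lower $t$ for all $\beta\in R$ at once. ∎

## 8 Applications

**Theorem 8.1.** *Let $f$ be the indicator of $\{\pi:\pi U\cdot V\ge t\}$. Put $p=\mathbb Ef$, $p_{ij}=\mathbb E[f\mid\pi(i)=j]$ and*
$$v=p(1-p)-\frac{n-1}{n^2}\sum_{i,j}(p_{ij}-p)^2.$$
*Let $\bar x$ be the average of $r\ge1$ independent batches. For every $k$ there is $c>0$ such that, uniformly in $U,V,t$ and $r$,*
$$\mathbb E\big(\sqrt{nr}\,(\bar x-p)\big)^k=\gamma_kv^{k/2}+O(n^{-c}).$$
*In particular, if $v$ stays bounded away from zero as $n\to\infty$, then $\sqrt{nr/v}\,(\bar x-p)$ converges in law to a standard normal variable.*

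*Proof.* For every function $g$, Plancherel's formula gives
$$\|g^{=1}\|^2=\frac{n-1}{n^2}\sum_{i,j}\big(\mathbb E[g\mid\pi(i)=j]-\mathbb Eg\big)^2.\tag{9}$$
Droz proves that $|\mathbb E[\operatorname{sgn}\cdot f]|\le1/n$ [Dr, Lemmas 4.4 and 4.6], so $|\mathbb E_\varepsilon x-p|\le1/n$.

Fixing one value of $\pi$ leaves a set of the same kind in $\mathbb S_{n-1}$. His bound and (9), applied to $\operatorname{sgn}\cdot f$, thus give $\|f^\dagger\|^2\le1/(n-1)$. For $a\ne0$, the character ratio of $(2,1^{n-2})$ at $\lambda^a$ is $\pm1/(n-1)$. Hence $\mathbb EY^2\le2\|f^\dagger\|^2=O(1/n)$. All moments of $Y$ are bounded, so Cauchy–Schwarz gives $\mathbb E_\varepsilon Y^l=O(n^{-1/2})$ for $l\ge1$.

Next, $\|f^\circ\|^2=v+O(1/n)$. Since $f^2=f$,
$$\mathbb E[\operatorname{sgn}\cdot(f^\circ)^2]=\mathbb E[\operatorname{sgn}\cdot f]-\mathbb E[\operatorname{sgn}\cdot(f_{\le1})^2]=O(n^{-1/2}).$$
Thus $v_\varepsilon=v+O(n^{-1/2})$, and Theorem 2.1 proves the case $r=1$. For general $r$, the mean remains zero and the cumulant of order $j\ge2$ is multiplied by $r^{1-j/2}$. ∎

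We record some consequences and two limitations.

1. **Error bars.** Since $v\le p(1-p)$, the binomial error bar for $nr$ samples is asymptotically conservative for the Pearson and Spearman tests, provided $p$ stays away from $0$ and $1$. This holds even for one batch. For all $p$ and every $k$, we also have $\mathbb P(|\bar x-p|>z/\sqrt{nr})\le C_kz^{-k}$, without taking medians.

2. **Tests that compare groups.** Theorem 8.1 holds for any indicator $f$ that is unchanged by permuting three given observations. Such an $f$ has no component with $\rho_1\le2$, so $Y=0$ and $\mathbb E_\varepsilon x=p$. Also $(f^\circ)^2$ is invariant under a transposition, so $v_\varepsilon=v$. This covers the Mann–Whitney and Kruskal–Wallis tests as soon as one group has three members.

3. **The whole null distribution from one batch.** Take any real statistic, such as distance correlation, and fix $\delta,K>0$. Its empirical distribution function over one batch is uniformly within $n^{-1/2+\delta}$ of its conditional mean given $\varepsilon$, except with probability $O(n^{-K})$. To see this, apply a high moment bound to the open and closed half-lines at $n$ quantiles, and use monotonicity. For Pearson's test, that conditional mean is within $1/n$ of the exact null distribution function.

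4. **The term $Y$ cannot be omitted.** For even $n$, write $f^\dagger(\pi)=\operatorname{sgn}(\pi)\sum_i\varphi(i,\pi(i))$. Then
$$Y=\frac{\varepsilon}{\sqrt n}\sum_{i,j}\varphi(i,j)\,(-1)^{\tau(i)}(-1)^{\sigma^{-1}(j)}.$$
Let $U,V$ be balanced sign vectors, and let $f(\pi)=\operatorname{sgn}(\pi)1_{\pi U\cdot V\ge0}$. By symmetry and the normal approximation to the hypergeometric law, $\varphi(i,j)\sim U_iV_j/\sqrt{2\pi n}$. Thus $Y$ tends to a nonzero multiple of the product of two independent normal variables. By Theorem 2.1, the limit of $S+Y$ has positive fourth cumulant, so it is not Gaussian.

5. **The variance comparison is only asymptotic.** Droz asks whether the covariance of two samples in a batch, averaged over the nonzero shifts, is always negative. It is not. Take $n=10$, $U=V=(1,1,1,1,0,\dots,0)$ and $t=4$, so that $p=1/210$. Ten of the four-element subsets of $\mathbb Z_{10}$ are invariant under the shift by $5$. The averaged joint probability is therefore at least $\frac{10}9p^2>p^2$.

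## 9 Conclusions

For any bounded function on the symmetric group, a batch of cyclic shifts integrates the linear part exactly. Apart from explicit parity terms, it averages the rest with the same limiting moments as $n$ independent samples.

Our constants depend on the order of the moment and are not of practical size, so we obtain neither exponential tails nor usable finite-sample constants. The errors are also additive, so Droz's $O(p/n)$ variance bound remains more informative for very small $p$. We leave open whether the higher moments scale with $p$ as binomial moments do, and what the limit law is when $p$ has order $1/n$.
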